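\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\vol{\operatorname{vol}}
\def\dist{\operatorname{dist}}
\def\P{\operatorname{Prob}}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\sfb{\mathsf b}
\def\ep{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}\par\smallskip\noindent}

\begin{document}
\title{Limit theorems for order parameters of the Gardner problem\\ at the storage capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gardner model with hard constraints and margin $k\ge0$ is studied throughout the critical window, up to the last pattern that can be stored. It is proved that $1-q$ is asymptotically a fixed multiple of the excess of the maximal margin over $k$. Its limit law is a truncated Gaussian in the window and comes from a stationary renewal process at the last patterns. The centered overlaps remain jointly Gaussian, with variance of order $(1-q)^2/N$ for $k>0$ and of the anomalous order $(1-q)^{3/2}/N$ for $k=0$.
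\end{abstract}

\section{Introduction and Main Results}

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent standard Gaussian vectors in $\R^N$, and fix $k\ge0$. The Gardner problem \cite{G} concerns the set
\begin{equation}\label{sol}
\{x\in\R^N:\ |x|=1,\ (\xi^{(\mu)},x)\ge k\ \text{ for }\mu=1,\dots,p\}.
\end{equation}
The usual couplings are $J=\sqrt N\,x$. Denote by $\Theta_{N,p}(k)$ the fraction of the sphere occupied by (\ref{sol}), and by $\la\dots\ra$ the average over independent uniform points $x^1,x^2,\dots$ of this set. The order parameters are
$$
R_{l,m}=(x^l,x^m),\qquad q_p=\la R_{1,2}\ra,\qquad \dot R_{l,m}=(x^l-\la x\ra,\,x^m-\la x\ra).
$$
Below $u$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$, and $\sfb=(k+u)_+$. Gardner found the capacity $\alpha_c=1/E\sfb^2$ as the value of $p/N$ at which the overlap in her replica computation reaches $1$. For $k=0$ the value $\alpha_c=2$ goes back to Wendel and Cover \cite{We,Co}.

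Shcherbina and Tirozzi \cite{ST1} proved Gardner's formula for the volume; see also \cite{Ta,St}, and \cite{CCM} for recent progress on the smoothed model. In \cite{ST2} they showed that the overlaps of the smoothed model have Gaussian fluctuations of order $N^{-1/2}$ for fixed $p/N<\alpha_c$. Their proof rests on uniform convexity of the Hamiltonian, and it gives no information on how the solution set disappears.

For $k=0$, expected face numbers and intrinsic volumes in the critical window were found in \cite{GKT} from exact combinatorial formulas. Soft modes near capacity have been studied by methods of physics \cite{FPUZ,AFP}. Critical fluctuations are known for the free energy of symmetric perceptrons \cite{DGHL} and for the overlap of the Sherrington--Kirkpatrick model \cite{DH}. Those transitions are of a different kind, since the Gibbs measure does not collapse there. To our knowledge, the behaviour of the overlap of (\ref{sol}) at capacity has not been determined before.

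Define the maximal margin, the number of the last storable pattern, and the window:
$$
\kappa_p=\max_{|x|=1}\min_{\mu\le p}(\xi^{(\mu)},x),\quad p_*=\max\{p:\kappa_p>k\},\quad W_N=\{p:|p-\alpha_cN|\le\sqrt N\log N\}.
$$
We shall see that $p_*\in W_N$ with probability tending to one. Put
$$
a=\alpha_c\Phi(k),\qquad \theta=2\alpha_cE\sfb,\qquad X_p=\theta N(\kappa_p-k).
$$
Then $1-a=k\theta/2$. Let $V(x)=1+(\log\Phi)''(x)$ be the variance of $u$ conditioned on $u>-x$, let $c_*=\int_\R V(1-V)\,dx$, and set
\begin{equation}\label{D}
D_p=(1-a)N\quad(k>0),\qquad D_p=c_*\sqrt{2/\pi}\;N\sqrt{1-q_p}\quad(k=0).
\end{equation}

\begin{theorem}\label{t1}
Let $k\ge0$. With probability tending to one as $N\to\infty$, the following hold simultaneously and uniformly for all $p\in W_N$ with $p\le p_*$:
\begin{gather}
N(1-q_p)=(1+o(1))\frac{X_p}{1+a},\label{t1a}\\
\frac1N\log\Theta_{N,p}(k)=\frac{1+a}2\log(1-q_p)+\alpha_cE\Big\{1_{\sfb>0}\log\frac e{\sqrt{2\pi}\,\sfb}\Big\}+o(1),\label{t1b}\\
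(1-o(1))\frac{(1-q_p)^2}{D_p}\le\la(R_{1,2}-q_p)^2\ra\le C\,\frac{(1-q_p)^2}{D_p}.\label{t1c}
\end{gather}
Moreover, for every fixed $n$, the law under $\la\dots\ra$ of $\{\sqrt{D_p}\,\dot R_{l,m}/(1-q_p)\}_{l<m\le n}$ converges to that of independent standard Gaussian variables.
\end{theorem}

The number $D_p$ is the effective dimension of the solution set. It is proportional to $N$ for $k>0$, but for $k=0$ it falls to order $\sqrt N$ at the last pattern. The ratio $D_p/N$ plays the role of the denominator of the constant $A$ in \cite[Lemma 3]{ST2}.

The next theorem describes the dependence on the patterns. We put $q_p=1$ for $p>p_*$.

\begin{theorem}\label{t2}
Let $k\ge0$. The following limits hold in distribution.

(i) If $p=\alpha_c(N+s\sqrt N)+o(\sqrt N)$ and $\sigma^2=\alpha_c\Var(\sfb^2)-2$, then
$$
\sqrt N(1-q_p)\to\frac{(\sigma u-s)_+}{1+a}.
$$

(ii) Let $\sfb_1,\sfb_2,\dots$ be independent copies of $\sfb$, and let $Y$ be independent of them, with density $\alpha_c\Phi(k-\sqrt y)$ on $(0,\infty)$. Then, jointly for $j=0,1,2,\dots$,
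$$
N(1-q_{p_*-j})\to\frac{Y+\sfb_1^2+\dots+\sfb_j^2}{1+a}.
$$
\end{theorem}

Thus neither $1-q_p$ nor, by (\ref{t1b}), the free energy is self-averaging at capacity. For $k=0$ the size-biased law of $\sfb^2$ is $\chi^2_3$, which gives the following.

\begin{corollary}
Let $k=0$ and $p=p_*$. For two independent solutions on the sphere of radius $\sqrt N$, the squared distance $|J^1-J^2|^2$ converges in distribution to $U\chi_3^2$, where $U$ is an independent uniform variable on $[0,1]$. Its fluctuations for fixed patterns are of order $N^{-1/4}$.
\end{corollary}

\begin{remark}
We obtain the limit law of the two-replica part $\dot R_{l,m}$ of the overlap. For the one-replica part $(x^l-\la x\ra,\la x\ra)$ we prove only the bound contained in (\ref{t1c}). Non-Gaussian patterns and $k<0$ are not treated.
\end{remark}

The proof starts from the exact law of the patterns as seen from the point of maximal margin. In this description, deleting one constraint together with its Lagrange multiplier is a small perturbation, so the cavity method works even at $p=p_*$.

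We use the following known results. Here $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert--Schmidt norms. For a log-concave measure, $\bar y$ is the mean, $\dot y=y-\bar y$, and $Q$ is the covariance matrix.

(F1) $\Var\phi\le C\|Q\|\la|\nabla\phi|^2\ra$. This is the Kannan--Lov\'asz--Simonovits inequality; see \cite{BKL}. Hence Lipschitz functions have exponential tails on the scale $\|Q\|^{1/2}$, and $\Var(\mathcal A\dot y,\dot y)\le C\|Q^{1/2}\mathcal AQ^{1/2}\|_2^2$. (The earlier bound \cite{Kl}, with $C\log N$ for $C$, would change only the constant in (\ref{t1c}) to $C\log N$.)

(F2) A polynomial of degree at most two deviates from its mean by $s$ standard deviations with probability at most $Ce^{-c\sqrt s}$ \cite{CW}.

(F3) If the density is $e^{-z|y|^2/2}$ times a log-concave function, then $\|Q\|\le1/z$, and Lipschitz functions have Gaussian tails on the scale $z^{-1/2}$; see \cite{BL,Ta}.

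(F4) For a closed convex set $\mathcal D$, a standard Gaussian matrix $G$, and independent standard Gaussian vectors $g,g'$ in its target and source spaces, Gordon's inequality \cite{Go,TOH} gives
$$
\P\{Gy\in\mathcal D\text{ for some }|y|=\rho\}\le2\P\{\dist(\rho g,\mathcal D)\le\rho|g'|\}.
$$

\section{Proof of Main Results}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$, uniformly in the parameters. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\ep Y$ w.o.p.\ for every $\ep>0$.

Suppose that $\kappa_p>0$, and let $x_*$ be the maximizer. Then $\kappa_px_*=\sum\lambda_\mu\xi^{(\mu)}$ is the point of the convex hull of the patterns nearest to the origin. Put
$$
I=\{\mu:\lambda_\mu>0\},\qquad m=|I|\le N,\qquad t_\mu=(\xi^{(\mu)},x_*).
$$
Let $\Xi$ be the $p\times(N-1)$ matrix of the components of the patterns in a uniformly random orthonormal basis of $x_*^\perp$. Note that $\lambda^T\Xi=0$.

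For $\kappa\ge0$, take independent standard Gaussian variables $h_\mu$ and set $b_\mu=(\kappa-h_\mu)_+$, $B=\sum_{\mu\le p} b_\mu$. Given $h$, take independent variables $n_\mu$, with $n_\mu=0$ if $b_\mu=0$ and $n_\mu=1+\mathrm{Poisson}(\kappa b_\mu)$ otherwise. Let $S_p=\sum_{\mu\le p}n_\mu$.

\begin{lemma}\label{l1}
For any $\phi\ge0$,
\begin{equation}\label{exact}
E\{\phi(\kappa_p,\lambda,t);\,\kappa_p>0\}=2\int_0^\infty E\{\phi(\kappa,b/B,h\vee\kappa)\,B\,1_{S_p=N}\}\,d\kappa .
\end{equation}
Let $\Pi$ be the projection onto $\lambda^\perp$ and $G$ a standard Gaussian matrix. Given $(\kappa_p,\lambda,t)$, the law of $\Xi$ has a density of $L^2$ norm at most $N$ with respect to the law of $\Pi G$. Finally, for $\kappa\ge0$,
\begin{equation}\label{wendel}
\begin{aligned}
\P\{\kappa_p>\kappa\}&=2\P\{S_p\in\{N-1,N-3,\dots\}\},\\
\P\{\kappa_p\le\kappa\}&=2\P\{S_p\in\{N+1,N+3,\dots\}\}.
\end{aligned}
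\end{equation}
\end{lemma}

The lemmas are proved in Section 3. For $\kappa=0$, (\ref{wendel}) is Wendel's formula. In general it is close to the Gaussian kinematic formula \cite{AT}, while (\ref{exact}) resembles the description of a Poisson cell by its inscribed ball \cite{Ca}.

Gaussian integration by parts gives $En_1=E(\kappa+u)_+^2$ and $En_1^2=E(\kappa+u)_+^4-2En_1$. So (\ref{wendel}) and Bernstein's inequality show that w.o.p.
$$
|p_*-\alpha_cN|\le\tfrac12\sqrt N\log N,\qquad \kappa_p-k\le N^{-1/2}\log^2N\quad(p\in W_N).
$$

Let $\Q$ be the measure on pairs $(p,\xi)$ obtained by summing $\P$ over $p\in W_N$. By (\ref{exact}), the density of $\kappa_p$ is $2pE\{b_1;S_p=N\}$. The local limit theorem holds here with error $O(1/N)$, uniformly for $\kappa$ near $k$. For $\kappa-k=O(1/N)$ it gives $\sum_{p\in W_N}\P\{S_{p-1}=N-j\}\to\alpha_c$, uniformly in $0\le j\le\log^2N$. Therefore, uniformly on bounded intervals $(0,A]$,
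\begin{equation}\label{intensity}
\Q\{X_p\in dx\}=(\alpha_c+o(1))\,dx .
\end{equation}
In particular, with probability tending to one, no $p\in W_N$ has $0<\kappa_p-k<N^{-3/2}$.

We call the following the \emph{planted model}. Fix $p\in W_N$ and $\kappa=k+\delta$ with $0<\delta\le N^{-1/2}\log^2N$. Set $\lambda=b/B$, $t=h\vee\kappa$, $\Xi=\Pi G$, and consider only the event
\begin{equation}\label{plant}
m\le N,\qquad|N-m-\kappa B|\le(1+\sqrt{\kappa B})\log^2N .
\end{equation}
Outside this event the Poisson weight in (\ref{exact}) is smaller than any power of $1/N$. By Lemma \ref{l1}, a property of $(\kappa,\lambda,t,\Xi)$ which holds w.o.p.\ in the planted model therefore holds w.o.p.\ for the true patterns, when $\kappa_p-k$ is in the same range. In the planted model
$$
m=aN+O_\prec(\sqrt N),\qquad B=\theta N/2+O_\prec(\sqrt N).
$$

Write $x=\sqrt{1-|y|^2}\,x_*+y$ with $y\perp x_*$. The solution set at margin $k'\ge0$ becomes
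$$
K(k')=\{y:|y|\le1,\ \Xi y+\sqrt{1-|y|^2}\,t\ge k'\},
$$
where inequalities between vectors are coordinatewise. This condition is jointly convex in $(y,k')$. Averaging it with the weights $\lambda$ shows that $|y|^2\le2\delta/k$ on $K(k)$ if $k>0$.

\begin{lemma}\label{l2}
In the planted model, w.o.p.\ $|y|\le N^{-1/7}$ on $K(k)$. Fix $A,\ep>0$, let $\delta\le A/N$ and $k\le k'<\kappa$, and let $\gamma$ be an independent standard Gaussian vector. Then w.o.p.
$$
\max_{y\in K(k')}(\gamma,y)\le\sqrt{\theta N(\kappa-k')}+\ep .
$$
\end{lemma}

\begin{lemma}\label{l3}
For a sequence of log-concave measures with $\|Q\|/\|Q\|_2\to0$, the family $\{(\dot y^l,\dot y^m)/\|Q\|_2\}_{l<m\le n}$ converges in law to independent standard Gaussian variables.
\end{lemma}

For a single inner product see \cite{JLV,Liu}. The main work lies in the following statement.

\begin{proposition}\label{p1}
Consider the planted model with $\delta\ge N^{-3/2}$. Put $v_0=\theta\delta/(1+a)$, and define $D$ by (\ref{D}) with $v_0$ in place of $1-q_p$. Then w.o.p.\ (\ref{t1b}) holds with $v_0$ in place of $1-q_p$. Also w.o.p.\ the solution set has a parametrization $x=x(y)$ in which its uniform measure has density uniformly $1+o(1)$ with respect to a log-concave measure $\nu_*$, whose covariance satisfies
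$$
\Tr Q_*=(1+o(1))v_0,\qquad\|Q_*\|_2^2=(1+o(1))v_0^2/D,\qquad\|Q_*\|\le N^{-c}\|Q_*\|_2 .
$$
In addition, $|x^1-x^2|^2-|y^1-y^2|^2=o(\|Q_*\|_2)$ in $L^2(\nu_*\otimes\nu_*)$.
\end{proposition}

\pf{Theorem \ref{t1}}
By the reductions above, we may use Proposition \ref{p1} for all $p\in W_N$, $p\le p_*$, at once. Since $1-R_{1,2}=|x^1-x^2|^2/2$, we obtain (\ref{t1a}) and (\ref{t1b}). The upper bound in (\ref{t1c}) is (F1) applied to $y^1-y^2$.

The variable $\dot R_{1,2}$ is obtained by centering $-|x^1-x^2|^2/2$ in each argument, which is an orthogonal projection in $L^2$. A change of density by a factor $1+o(1)$ moves the mean of $y$ by $o(\|Q_*\|^{1/2})$. Hence $\dot R_{1,2}=(\dot y^1,\dot y^2)+o(\|Q_*\|_2)$ in $L^2$. This gives the lower bound in (\ref{t1c}) and, by Lemma \ref{l3}, the central limit theorem. \hfill$\Box$

\pf{Theorem \ref{t2}}
By (\ref{t1a}) it is enough to study $X_p$. In case (i), take $\kappa=k+x/(\theta\sqrt N)$ with $x\ge0$. Then $ES_p=N+(s+x+o(1))\sqrt N$ and $\Var S_p=(\sigma^2+o(1))N$. By (\ref{wendel}) and the local limit theorem, $\P\{X_p>x\sqrt N\}\to\P\{\sigma u>s+x\}$. This proves (i).

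For (ii), fix $x\ge0$ and put $k'=k+x/(\theta N)$. On $\{x<X_p\le A\}$ define
$$
w_p=E_\gamma\max_{y\in K(k')}(\gamma,y).
$$
By Lemma \ref{l2} and Gaussian concentration, the maximum is $w_p+o(1)$, and $w_p\le\sqrt{X_p-x}+o(1)$.

Write the next pattern as $-ux_*+\gamma$. On $K(k')$ its margin is $-u+(\gamma,y)+o(1)$. So the conditional probability of $X_{p+1}\le x$ is $\Phi(k-w_p)+o(1)$. The events $\{X_p>x\ge X_{p+1}\}$ are disjoint, whence
$$
\int_{x<X_p\le A}\Phi(k-w_p)\,d\Q\le1+o(1).
$$
On the other hand, (\ref{intensity}) gives
$$
\int_{x<X_p\le A}\Phi\big(k-\sqrt{X_p-x}\big)\,d\Q\to\alpha_cE\min\{\sfb^2,A-x\},
$$
and the limit tends to $1$ as $A\to\infty$. The upper bound on $w_p$ is therefore sharp: $w_p-\sqrt{X_p-x}\to0$ in $\Q$-measure on each set $\{x<X_p\le A\}$.

Now add $i$ patterns $-u_lx_*+\gamma^l$, and put $\sfb_l=(k+u_l)_+$. The image of $K(k')$ under $y\mapsto((\gamma^l,y))_{l\le i}$ is convex. Its support function in each fixed unit direction is $w_p+o(1)$, so it approaches the ball of radius $\sqrt{X_p-x}$ in the Hausdorff metric. This ball meets the orthant $\{z_l\ge k+u_l,\ l\le i\}$ exactly when $\sum\sfb_l^2\le X_p-x$. Thus, for each $x\ge0$, the events
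$$
\{X_{p+i}>x\}\quad\text{and}\quad\{X_p-\sfb_1^2-\dots-\sfb_i^2>x\}
$$
differ by a set of $\Q$-measure $o(1)$ inside $\{0<X_p\le A\}$. For continuous $\phi$ with compact support in $(0,\infty)^{j+1}$ we obtain from (\ref{intensity})
\begin{align*}
E\phi(X_{p_*},\dots,X_{p_*-j})&=\int\phi(X_{p+j},\dots,X_p)\,1_{X_{p+j}>0\ge X_{p+j+1}}\,d\Q+o(1)\\
&\to\alpha_c\int_0^\infty E\phi(y,y+\sfb_1^2,\dots,y+\sfb_1^2+\dots+\sfb_j^2)\P\{\sfb^2>y\}\,dy .
\end{align*}
The limit measure has mass one, so (ii) follows. \hfill$\Box$

\pf{Proposition \ref{p1} for $k>0$}
Let $\nu_*$ be uniform on $K(k)$. The surface measure has density $1+O(\delta)$ in the coordinate $y$. Put $d=N-m$. Split $y=y_1+y_2$ orthogonally, with $y_2$ in the $d$-dimensional kernel of the submatrix $\Xi_I$. The set $\Delta=\{y_1:\Xi_Iy_1\ge-1\}$ is a simplex of dimension $m-1$ containing $0$. The constraints from $I$ say that
\begin{equation}\label{sigma}
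y_1\in\sigma(y)\Delta,\qquad0\le\sigma(y):=\kappa\sqrt{1-|y|^2}-k\le\delta-k|y|^2/2 .
\end{equation}
Hence $K(k)$ is contained in
$$
K^\delta=\{y:\ k|y_2|^2\le2\delta,\ y_1\in(\delta-k|y_2|^2/2)\Delta\}.
$$
The volume of $K^\delta$ is proportional to $\delta^{m-1+d/2}$. For a uniform point of $K^\delta$, the direction of $y_2$ is uniform and $k|y_2|^2/2\delta$ has the law $\mathrm{Beta}(d/2,m)$. So $|y_2|^2$ concentrates at $v_0$ with exponentially small deviation probabilities. With $\sigma_0=\delta-kv_0/2=2a\delta/(1+a)$ and $\beta_d$ the volume of the unit ball of $\R^d$,
\begin{equation}\label{volK}
\vol K^\delta=e^{o(N)}\sigma_0^{m-1}\vol(\Delta)\,\beta_d\,v_0^{d/2}.
\end{equation}

We claim that w.o.p.\ $\vol K(k)=e^{o(N)}\vol K^\delta$. Let $I'=\{\mu:h_\mu\le\kappa+\delta^{1/4}\}$. Then $|I'\setminus I|=o(N/\log N)$, and the nonzero singular values of $\Xi_{I'}$ are of order $\sqrt N$. Fix $\ep>0$. Let $K'$ consist of those $y$ whose component in $\ker\Xi_{I'}$ has norm at most $(1-\ep)\sqrt{v_0}$ and for which
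$$
0\le s_\mu:=\sigma_0+(\Xi y)_\mu\le\delta^{3/4}\qquad(\mu\in I').
$$
The other component has norm $O(\delta^{3/4})$. So $\sigma(y)\ge\sigma_0$ on $K'$, and all constraints from $I'$ hold. The remaining rows of $\Xi$ are independent of $K'$. By Fubini's theorem, w.o.p.\ at least half of $K'$ satisfies $|(\Xi y)_\mu|\le|y|\log N$ for all $\mu\notin I'$, and this half lies in $K(k)$.

In computing $\vol K'$, the rows from $I'\setminus I$ contribute a factor $N^{O(|I'\setminus I|)}=e^{o(N)}$. It remains to estimate the fraction of the simplex $\{s\ge0:(\lambda,s)=\sigma_0\}\subset\R^I$ on which all $s_\mu\le\delta^{3/4}$. A uniform point of it is $s_\mu=\sigma_0BE_\mu/(b_\mu\sum E_\nu)$, with independent exponential variables $E_\mu$. The event that all $E_\mu\le b_\mu\delta^{-1/5}$ has probability $\prod_I(1-e^{-b_\mu\delta^{-1/5}})=e^{-o(N)}$. Conditionally on it, $\sum E_\nu\ge m/2$ with probability at least $1/2$, and then $s_\mu\le C\delta^{4/5}$. Hence $\vol K'\ge(1-\ep)^Ne^{-o(N)}\vol K^\delta$, and the claim follows.

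By the claim, events of exponentially small probability in $K^\delta$ are also exponentially unlikely for $\nu_*$. By (\ref{sigma}), $|y_1|^2\ge\ep\delta$ implies $y\in K^{\delta(1-k\ep/2)}$, which is such an event. Let $\Pi_2$ be the projection onto $\ker\Xi_I$. Concentration on the sphere now gives $|\bar y|^2=o(\delta)$ and
$$
\la(\mathcal Ay,y)\ra=\frac{v_0}d\Tr(\mathcal A\Pi_2)+o(\delta),\quad\text{uniformly in }\|\mathcal A\|\le1 .
$$
In other words, $Q_*-v_0\Pi_2/d$ has trace norm $o(\delta)$.

To bound $\|Q_*\|$ we use the uniform convexity argument of \cite{ABV}. The claim applies equally to $K(k-\delta)\subset K^{2\delta}$, so $\vol K(k-\delta)\ge e^{cN}\vol K(k)$. Since $\log\vol K(k')$ is concave, $\vol K(k+s)\le e^{-cNs/\delta}\vol K(k)$ for $s>0$. The midpoint of $y,y'\in K(k)$ belongs to $K(k+k|y-y'|^2/8)$. By the Brunn--Minkowski inequality, two sets at distance $s$ therefore satisfy $\nu_*(A)\nu_*(A')\le e^{-cNs^2/\delta}$.

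Thus Lipschitz functions have Gaussian tails on the scale $\sqrt{\delta/N}$, and $\|Q_*\|\le C\delta/N$. Together with the trace norm estimate this gives $\Tr Q_*^2=(1+o(1))v_0^2/d$. The function $\sqrt{1-|y|^2}$ is $C\sqrt\delta$-Lipschitz on $K(k)$, so $|x^1-x^2|^2-|y^1-y^2|^2=O(\delta^2/N)$ in $L^2$.

Finally, the squared Jacobian of $\Xi_I$ is a product of independent variables $\chi^2_{d+1},\dots,\chi^2_{N-1}$. Hence $\vol\Delta=e^{o(N)}(d!/N!)^{1/2}/(m!\prod_I\lambda_\mu)$. Since $\sigma_0B=(1+o(1))mv_0$, (\ref{volK}) and Stirling's formula give
\begin{equation}\label{Theta}
\Theta_{N,p}(k)=e^{o(N)}v_0^{(N+m)/2}\prod_{\mu\in I}\frac e{\sqrt{2\pi}\,b_\mu}.
\end{equation}
The law of large numbers turns this into (\ref{t1b}). \hfill$\Box$

\medskip
For $k=0$ the kernel of $\Xi_I$ is too small to carry the fluctuations, and the constraints outside $I$ become essential. We first study an auxiliary system with independent constraints.

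Put $\eta=10^{-4}$. A \emph{regular system} consists of numbers $r,\tau,z$ and at most $3N$ points $\omega_\mu\in[-N,N]$, of which $m$ are negative, such that
$$
cN^{1/4}\le r\le N^{3/4}\log N,\quad\tau\asymp r/N,\quad N^\eta\le z\le rN^{-1/5},\quad N-m=O(rN^{-1/10}).
$$
We also require that every unit interval contain $O(r)$ points, and that every interval $\mathcal J\subset[-N^{1/10},N^{1/10}]$ with $|\mathcal J|\le1$ contain $r|\mathcal J|+O(rN^{-1/10})$ points. Deleting $O(N^{1/24})$ points preserves regularity.

Take independent standard Gaussian vectors $g_\mu\in\R^N$. Put $f_\mu=(\omega_\mu)_-$, $\tau_\mu=\tau+(\omega_\mu)_+$ and $s_\mu=(g_\mu,y)+\tau_\mu$. Let $\nu$ be the probability measure on $\R^N$ with density $F/Z$, where
$$
F(y)=\exp\Big\{-\frac z2|y|^2-\sum_\mu f_\mu(g_\mu,y)\Big\}\prod_\mu1_{s_\mu\ge0}.
$$
In the rest of this section $\la\dots\ra$, $\bar y$ and $Q$ refer to $\nu$. We write $v=\Tr Q$ and $\ell=\|Q\|_2$.

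\begin{proposition}\label{p2}
For a regular system, w.o.p.
$$
v=1+o(1),\qquad c_*r\ell^2=1+o(1),\qquad\|Q\|\le N^{-1/150}\ell .
$$
Moreover, $\sum_\mu f_\mu\la s_\mu\ra=N+O_\prec(r)$.
\end{proposition}

The proof uses a priori bounds and a local limit theorem for the cavity field.

\begin{lemma}\label{l4}
For a regular system, $\la|y|^2\ra\prec1$ and $1/v\prec1$. Also w.o.p.
$$
Z=e^{o(N)}(N!)^{-1/2}e^{\tau\sum f_\mu}\prod_{f_\mu\ge1}f_\mu^{-1}.
$$
\end{lemma}

With (F3) this gives $N^{-1}\le\ell\prec N^{-\eta/2}$ w.o.p.

\begin{lemma}\label{l5}
Let $g$ be a standard Gaussian vector independent of a regular system. Let $\rho$ be the density of $(g,\dot y)$ under $\nu$, and $\varphi_v$ the centered Gaussian density of variance $v$. Let $\psi_1(x)$ and $\psi_2(x)$ be the conditional means, given $(g,\dot y)=x$, of
$$
\Psi_1=\dot y,\qquad\Psi_2=(\dot y\otimes\dot y-Q,\ |\dot y|^2-v).
$$
There is an absolute constant $C$ such that for every small fixed $\ep>0$ and $L=N^\ep$, w.o.p.\ for all $|x|\le L$,
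\begin{equation}\label{local}
\sum_{j\le2}\Big|\partial_x^j\log\frac{\rho}{\varphi_v}\Big|\le L^C\ell^{1/2},\qquad
\sum_{j\le1}\Big|\partial_x^j\Big(\psi_1-\frac xvQg\Big)\Big|+|\psi_2|\le L^C\ell^{3/2}.
\end{equation}
Here matrices carry the Hilbert--Schmidt norm. Also w.o.p., for all $x\in\R$,
\begin{equation}\label{tail}
\rho(x)\big(1+|\psi_1(x)|+|\psi_2(x)|\big)\le L^Ce^{v/2-|x|}.
\end{equation}
\end{lemma}

\pf{Proposition \ref{p2}}
Let $\varpi_\mu$ be the density of $s_\mu$ at $0$, and $\bar y_\mu$ the mean of $y$ given $s_\mu=0$. The divergence theorem, applied to the coordinates of $\dot y$, shows that $zQ+\sum_\mu\varpi_\mu\,g_\mu\otimes(\bar y-\bar y_\mu)$ is the identity matrix. Hence
\begin{equation}\label{ibp}
\Tr Q^j=z\Tr Q^{j+1}+\sum_\mu\varpi_\mu(Q^jg_\mu,\bar y-\bar y_\mu),\qquad j=0,1,2 .
\end{equation}
We evaluate these three identities. Assume that $\ell\prec\bar\ell$ for all regular systems, with a deterministic $\bar\ell\in[N^{-1/8},N^{-\eta/2}]$. Put
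$$
M=\lfloor\bar\ell^{-1/3}\rfloor,\qquad\vartheta=\bar\ell^{1/6},\qquad w_\mu=(1+|\omega_\mu|)^{-2}.
$$

{\it Step 1: deleting constraints.} Delete the point $\omega_\mu$, and mark the resulting quantities with a superscript $\mu$. Apply Lemma \ref{l5} to this system with $g=g_\mu$. Under $\nu$, the density of $s_\mu$ on $[0,\infty)$ is proportional to
\begin{equation}\label{slack}
\rho\big(s-\tau_\mu-(g_\mu,\bar y^\mu)\big)e^{-f_\mu s},
\end{equation}
where $(g_\mu,\bar y^\mu)\prec1$. Conditionally on $s_\mu$, the two measures coincide.

Fix a small $\ep>0$. If $\omega_\mu>N^\ep$, then by (\ref{tail}) both the effect of this constraint on $\bar y,Q$ and its term in (\ref{ibp}) are smaller than any power of $1/N$. If $\omega_\mu\le N^\ep$, the integral of (\ref{slack}) is at least $\exp(-N^{3\ep})$. So by (\ref{tail}) the values $s>N^{4\ep}$ may be discarded, and on the remaining range (\ref{local}) applies. Since $\ep$ is arbitrary, we obtain
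$$
|\bar y-\bar y^\mu|\prec\ell^\mu,\qquad\|Q-Q^\mu\|_2+|v-v^\mu|\prec(\ell^\mu)^{3/2}.
$$

Order the points $\omega_\mu$ and cut them into blocks $S$ of $M$ consecutive points, the last block possibly shorter. Let $\bar y_S,Q_S,v_S$ belong to the system with $S$ deleted. Restore its constraints one at a time. Since $M\bar\ell^{1/2}\le\vartheta$, we find
\begin{equation}\label{stab}
|\bar y-\bar y_S|+|v-v_S|\prec\vartheta,\qquad\|Q-Q_S\|_2\prec\vartheta\ell .
\end{equation}
The same holds with $\bar y^\mu,v^\mu,Q^\mu$ in place of $\bar y,v,Q$, for $\mu\in S$. As $g_\mu$ is independent of both deleted systems, also $(g_\mu,\bar y^\mu-\bar y_S)\prec\vartheta$ and $|(Q^\mu-Q_S)g_\mu|\prec\vartheta\ell$.

{\it Step 2: one term of (\ref{ibp}).} For $\mu\in S$ put
$$
x_\mu=v_S^{-1/2}\big[(\omega_\mu)_+-v_S(\omega_\mu)_-+(g_\mu,\bar y_S)\big].
$$
On the retained range, the density (\ref{slack}) is proportional to $\varphi(s/\sqrt{v_S}-x_\mu)e^{\chi(s)}$, with $|\chi'|+|\chi''|\prec\vartheta$. Therefore
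$$
\Var s_\mu=v_SV(x_\mu)(1+O_\prec(\vartheta)),\qquad\la s_\mu\ra\prec(1+f_\mu)^{-1}.
$$
Recall that $V(x)=O(x^{-2})$ and $V'(x)=O(|x|^{-3})$ at $-\infty$, while $1-V$ and $V'$ have Gaussian decay at $+\infty$.

Integrate the derivative of (\ref{slack}) against $1$ and against $s-\la s_\mu\ra$. This gives $\varpi_\mu-f_\mu=-\la(\log\rho)'\ra\prec1$ and
\begin{equation}\label{one}
\varpi_\mu\la s_\mu\ra=1+\operatorname{Cov}(s_\mu,(\log\rho)')=1-V(x_\mu)+O_\prec(\vartheta w_\mu).
\end{equation}
In particular, $f_\mu\la s_\mu\ra=1+O_\prec((1+f_\mu)^{-1})$ when $\omega_\mu<0$. Summation proves the last assertion of the proposition.

The left side of (\ref{one}) is the term of (\ref{ibp}) for $j=0$. For $j=1,2$ we use the bound on $\psi_1'$ in (\ref{local}), together with $Qg_\mu=\operatorname{Cov}(y,s_\mu)$. They give
$$
\bar y-\bar y_\mu=\frac{\la s_\mu\ra}{v_S}\big(Q_Sg_\mu+O_\prec(\vartheta\ell)\big),\qquad
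Qg_\mu=\frac{\Var s_\mu}{v_S}\big(Q_Sg_\mu+O_\prec(\vartheta\ell)\big).
$$
Since $|Q_Sg_\mu|\prec\ell$, it follows that
\begin{equation}\label{two}
\varpi_\mu(Q^jg_\mu,\bar y-\bar y_\mu)=\frac{V(x_\mu)(1-V(x_\mu))}{v_S}\,(Q_S^{j+1}g_\mu,g_\mu)+O_\prec(\vartheta\ell^{j+1}w_\mu).
\end{equation}

{\it Step 3: summation.} Given the vectors outside $S$, the main terms of (\ref{one}) and (\ref{two}) for $\mu\in S$ are independent. By Hoeffding's inequality after truncation, their sums differ from their conditional means by $O_\prec(\sqrt M\max_Sw_\mu)$, times $\ell^{j+1}$ in the case of (\ref{two}). Regularity gives $\sum w_\mu=O(r)$ and $\sum_S\max_Sw_\mu=O(r/M)$. So the total errors are $O_\prec(r\vartheta)$ and $O_\prec(r\vartheta\ell^{j+1})$.

With errors of the same size, we may replace $\bar y_S,v_S,Q_S$ by $\bar y,v,Q$ in the conditional means, by (\ref{stab}). We may also replace the sum over $\omega_\mu$ by $r\int d\omega$, by regularity. In (\ref{one}) we first separate the constant $1$ for each of the $m$ negative points.

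Put $\varsigma=|\bar y|/\sqrt v$. Since $N-m$ and $zv$ are $O_\prec(r\vartheta)$, the identity for $j=0$ becomes
$$
\sqrt v\,E\int_0^\infty(1-V(\varsigma u+x))\,dx-\frac1{\sqrt v}\,E\int_0^\infty V(\varsigma u-x)\,dx\prec\vartheta .
$$
The two integrals are $(\log\Phi)'(\varsigma u)$ and $\varsigma u+(\log\Phi)'(\varsigma u)$. They have the same expectation, which is at least $\varphi(0)$. Hence $v=1+O_\prec(\vartheta)$, whatever the value of $\varsigma$.

We may now set $v=1$ in the main term of (\ref{two}). Then $x_\mu=\omega_\mu+(g_\mu,\bar y)$, and integration over $\omega$ removes the dependence on $(g_\mu,\bar y)$. We obtain
\begin{equation}\label{closed}
\Tr Q^j=c_*r\Tr Q^{j+1}+O_\prec(r\vartheta\ell^{j+1}),\qquad j=1,2 .
\end{equation}

{\it Step 4: improving the bound.} First take $\bar\ell=N^{-\eta/2}$. Then (\ref{closed}) with $j=1$ gives $c_*r\ell^2=1+o(1)$ for all regular systems. So we may repeat the argument with $\bar\ell=N^{-1/8}$ and $\vartheta=N^{-1/48}$. The case $j=2$ now gives $\|Q\|^3\le\Tr Q^3\prec N^{-1/48}\ell^3$. \hfill$\Box$

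\pf{Proposition \ref{p1} for $k=0$}
Here $a=1$ and $v_0=\sqrt{2/\pi}\,\kappa$. Use the coordinates
$$
x=\frac{x_*+\sqrt{v_0}\,y}{\sqrt{1+v_0|y|^2}} .
$$
The uniform measure on the solution set becomes the measure $\nu_*$ with density proportional to $(1+v_0|y|^2)^{-N/2}$ on the polytope $\{\Xi y+t/\sqrt{v_0}\ge0\}$. By Lemma \ref{l2}, this polytope lies in $\{v_0|y|^2\le1\}$. There the density is log-concave, and $|y|\le N$. We shall prove the proposition with the parameter $\sqrt{v_0}\,y$.

For $|\beta-1|\le N^{-1/5}$ define
$$
r=\sqrt{2/\pi}\,N\sqrt{v_0},\quad\tau=\frac\kappa{\sqrt{v_0}},\quad z=Nv_0+N^\eta,\quad
\omega_\mu=\frac{(h_\mu-\kappa)_+-\beta b_\mu}{\sqrt{v_0}} .
$$
By (\ref{plant}) and binomial tail bounds, this system is regular w.o.p. Let $G$ be the $p\times N$ matrix with rows $g_\mu$. Let $H=\{y:(b,Gy)=0\}$, with unit normal $\mathbf n$. On $H$ we have $G=\Pi G$, and $\Pi G$ is independent of $G^Tb$. So we may realize $\Xi$ as the restriction of $G$ to $H$. Then $F|_H$ equals $e^{-z|y|^2/2}$ times the indicator of our polytope, and it does not depend on $\beta$. Let $Z_H$ be its integral and $\nu_H$ the corresponding probability measure.

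{\it Choice of $\beta$.} The function $\log Z(\beta)$ is convex. Proposition \ref{p2} holds simultaneously on a grid of values of $\beta$ of mesh at most $1/N$, including the endpoints. On this grid
$$
-\beta\,\partial_\beta\log Z=\sum f_\mu\la s_\mu\ra-\tau\sum f_\mu=(1-\beta)N+O_\prec(r+\sqrt N).
$$
So $Z(\beta)$ has a minimum at an interior point $\beta_*$. At $\beta_*$ the log-concave variable $(\mathbf n,y)$ has mean zero and variance at most $1$. Its density at zero, $Z_H/Z(\beta_*)$, is therefore at least $c$. Take for $\beta$ the nearest grid point. By convexity $Z(\beta)\le eZ(\beta_*)$, and so $Z\le CZ_H$.

{\it From $\nu$ to $\nu_H$.} For $y$ in the polytope put $y'=(1-N^{-20})y+U\mathbf n$, with an independent $U$ uniform on $[0,N^{-30}]$. Since $\tau_\mu\ge1/N$, the point $y'$ satisfies all constraints, and $F(y')\ge F(y)/2$. Also $|y'-y|\le N^{-18}$. If $y$ has law $\nu_H$, then the density of $y'$ with respect to $\nu$ is at most
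\begin{equation}\label{thick}
4N^{30}Z/Z_H\le N^{31}.
\end{equation}
In particular, $Z_H=N^{O(1)}Z$.

Put $L=N^{\eta/4}$. By (F1), Lemma \ref{l4} and $\|Q\|\le CN^{-1/8}$, we have $\nu\{|y|>L-1\}\le\exp(-cN^{1/16})$. By (\ref{thick}), a bound of the same form holds for $\nu_H\{|y|>L\}$.

{\it From $\nu_H$ to $\nu_*$.} The density $d\nu_*/d\nu_H$ is proportional to $e^W$, where
$$
0\le W=\frac z2|y|^2-\frac N2\log(1+v_0|y|^2)\le N^\eta|y|^2+Nv_0^2|y|^4 .
$$
Since $Nv_0^2\le\log^4N$, we have $W\le N^{2\eta}$ for $|y|\le2L$. Hence
$$
\nu_*\{L<|y|\le2L\}\le e^{-N^{1/20}}\nu_*\{|y|\le L\}.
$$
The function $\log\nu_*\{|y|\le\rho\}$ is concave in $\rho$ and vanishes at $\rho=N$. It follows that $\nu_*\{|y|>L\}\le Ne^{-N^{1/20}}$.

Thus, apart from a set of negligible probability, the law of $y'$ for $y$ drawn from $\nu_*$ is at most $N^{31}\exp(N^{2\eta})\,\nu$. Let $P$ be a polynomial of degree at most two. By (F2),
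$$
|P(y')-\la P\ra|\le N^{5\eta}(\Var_\nu P)^{1/2},
$$
except with probability smaller than any power of $1/N$.

Apply this to $(\mathbf e,\dot y)$ with $|\mathbf e|=1$, to $(\mathcal A\dot y,\dot y)$ with $\|\mathcal A\|_2=1$, and to $|\dot y|^2$. By (F1), their standard deviations are at most $\|Q\|^{1/2}$, $C\|Q\|$ and $C\ell$. Hence the covariance $Q'$ of $y$ under $\nu_*$ satisfies
$$
\|Q'-Q\|_2\le CN^{10\eta}\|Q\|\le N^{-1/200}\ell,\qquad\Tr Q'=1+o(1).
$$
Since $D=c_*r$, the matrix $Q_*=v_0Q'$ has the required properties. Furthermore,
$$
|x^1-x^2|^2-v_0|y^1-y^2|^2=O\big(v_0^2(|y^1|+|y^2|)^4\big).
$$
The $L^2$ norm of the right side is $O(v_0^2L^4)=o(v_0r^{-1/2})$.

Finally, $\Theta_{N,p}(0)=v_0^{(N-1)/2}Z_H\int e^Wd\nu_H/|S^{N-1}|$, and the integral is $e^{o(N)}$. We have $\tau\sum f_\mu=N+o(N)$ and $f_\mu=\beta b_\mu/\sqrt{v_0}$. The $O(r)$ factors with $0<f_\mu<1$ contribute $e^{o(N)}$, since w.o.p.\ $\min_Ib_\mu\ge e^{-\log^2N}$. So Lemma \ref{l4} gives (\ref{Theta}), and hence (\ref{t1b}). \hfill$\Box$

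\section{Auxiliary results}

\pf{Lemma \ref{l1}}
Fix $I$ with $|I|=m\le N$, and put $d=N-m$. Define $\kappa,x_*,\lambda$ through the nearest point of the \emph{affine} hull of the patterns from $I$. Then $I$ is the true support exactly when $\lambda_\mu>0$ on $I$ and $t_\mu>\kappa$ off $I$. Given the patterns from $I$, the other patterns are standard Gaussian.

Write the Gram matrix $\mathcal W$ of the patterns from $I$ in an orthonormal basis whose first vector is $m^{-1/2}(1,\dots,1)$. Put $c=\mathcal W_{22}^{-1}\mathcal W_{21}$. In this basis $\lambda=m^{-1/2}(1,-c)$ and $m\kappa^2=\mathcal W_{11}-(\mathcal W_{22}c,c)$. The matrix of $\Xi_I\Xi_I^T$ in an orthonormal basis of $\lambda^\perp$ is
$$
\mathcal W'=(1+cc^T)^{1/2}\mathcal W_{22}(1+cc^T)^{1/2}.
$$
In the variables $(m\kappa^2,c,\mathcal W')$ the Wishart density is proportional to
$$
(m\kappa^2)^{(d-1)/2}e^{-m\kappa^2/2}\cdot(1+|c|^2)^{-(N+1)/2}\cdot(\det\mathcal W')^{(d+1)/2}e^{-\Tr\mathcal W'/2}.
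$$
The last factor is the Wishart law with $N-1$ degrees of freedom, weighted by $\det\mathcal W'$. The normalized weight has second moment $\prod_{j=d+1}^{N-1}(1+2/j)\le N^2$. By rotation invariance, this proves the assertion about $\Xi$.

The first factor says that $m\kappa^2$ has the law $\chi^2_{d+1}$. The second says that $\lambda$ has the law of $b/B$, where $B=\sum b_\mu$ and $b\in\R^I$ has density $B_+^{d+1}\prod\varphi(b_\mu)/(m^{(d+1)/2}Eu_+^{d+1})$. By the duplication formula for the Gamma function, the joint density of $(\kappa,b)$ on $\{B>0\}$ is
$$
\frac2{d!}\,\kappa^dB^{d+1}e^{-m\kappa^2/2}\prod_I\varphi(b_\mu)=2B\,e^{-\kappa B}\frac{(\kappa B)^d}{d!}\prod_I\varphi(\kappa-b_\mu).
$$
Restricting to $b>0$ and summing over $I$ gives (\ref{exact}).

For (\ref{wendel}), put $J_i=\int_0^\infty b^ie^{-b^2/2+\kappa sb}db$, so that $J_1=1+\kappa sJ_0$. Then
$$
\Gamma:=Es^{n_1}=\Phi(-\kappa)+s\varphi(\kappa)J_0,\qquad Eb_1s^{n_1}=s\varphi(\kappa)J_1,\qquad\partial_\kappa\Gamma=-(1-s^2)\varphi(\kappa)J_1 .
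$$
Let $0<s<1$. The generating function in $N$ of the density of $\kappa_p$ is $2p\Gamma^{p-1}Eb_1s^{n_1}=-2s(1-s^2)^{-1}\partial_\kappa\Gamma^p$. Integration in $\kappa$ gives $\sum_Ns^N\P\{\kappa_p>\kappa\}=2s\Gamma^p/(1-s^2)$, which is the first formula. The second follows because $\Gamma=0$ at $s=-1$, so both parities of $S_p$ have probability $1/2$. \hfill$\Box$

\pf{Lemma \ref{l2}}
The set $K(k')$ is convex and contains $0$. Shrinking $y$ slightly, we see that it suffices to treat each radius $|y|=\rho$ in a grid of mesh $N^{-2}$. Put $x_0=\sqrt{1-\rho^2}$ and $\delta'=\kappa-k'$, and let
$$
\mathcal D=\{w\perp b:\ w+x_0t\ge k'\},\qquad\mathcal E=\rho^2|g'|^2-\dist^2(\rho\Pi g,\mathcal D).
$$
By (F4), radius $\rho$ is excluded w.o.p.\ if $\mathcal E<0$ w.o.p. Now treat $\gamma$ as an additional row, with target set $[s,\infty)$. Then (F4) shows that points of this radius with $(\gamma,y)\ge s$ are excluded if $\mathcal E<(s-\rho\log N)_+^2$ w.o.p.

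Replacing $\Pi g$ by $g$ changes the squared distance by at most $\rho^2\log^2N$. Fix $\beta\ge1$. Add $2\beta(b,w)=0$ to $|w-\rho g|^2$ and minimize over each coordinate separately. With $\omega_\mu=x_0(h_\mu-\kappa)_+-\beta b_\mu$ and $e_0=k'-x_0\kappa\ge\kappa\rho^2/2-\delta'$, we obtain
\begin{align*}
\dist^2(\rho g,\mathcal D)&\ge\sum_\mu\big[(e_0-\omega_\mu-\rho g_\mu)_+^2-(\omega_\mu)_-^2+2\rho g_\mu(\omega_\mu)_-\big]\\
&\ge\sum_\mu Y_\mu+2e_0\sum_\mu(\omega_\mu+\rho g_\mu)_- .
\end{align*}
Here $Y_\mu$ is the value of the bracket at $e_0=0$, and the second step uses convexity in $e_0$. The last sum is $\beta B+O(N\rho)$. The $Y_\mu$ are independent, $0\le Y_\mu\le\rho^2g_\mu^2$, and the heat equation gives
$$
EY_\mu=\int_0^{\rho^2}\P\{\omega_\mu+\sqrt s\,g_\mu<0\}\,ds .
$$

For $k>0$ the first assertion follows from $|y|^2\le2\delta/k$. For the second, take $\beta=1$ and note that $\rho^2=O(1/N)$. Then $\sum Y_\mu=\rho^2(m+o(N))$. By (\ref{plant}), $\mathcal E\le2B\delta'+o(1)=\theta N\delta'+o(1)$, as required.

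For $k=0$ take $\beta>1$. The probability under the integral increases with $\kappa$. At $\kappa=0$ it equals
$$
\frac12+\frac1{2\pi}\Big(\arctan\frac{\sqrt s}{x_0}-\arctan\frac{\sqrt s}\beta\Big)\ge\frac12+c_\beta\sqrt s .
$$
Hence w.o.p.
$$
\mathcal E\le2\delta'(\beta B+CN\rho)-c_\beta N\rho^3+C\rho^2\sqrt N\log^2N .
$$
This is negative at $\rho=N^{-1/7}$, which proves the first assertion. For smaller $\rho$ and $\delta\le A/N$ it is at most $\beta\theta N\delta'+o(1)$. Taking $\beta$ close to $1$ proves the second. \hfill$\Box$

\pf{Lemma \ref{l3}}
We may assume that $Q$ is diagonal and $\|Q\|_2=1$. Let $X,Y$ be independent isotropic log-concave vectors, possibly with different laws, and put $T=(X,QY)$.

As in \cite{CFP}, (F1) and the Riesz representation theorem give a matrix function $\mathcal S(X)$ with rows $\mathcal S_i$ such that $EX_i\phi(X)=E(\mathcal S_i,\nabla\phi)$ and $E|\mathcal S_i|^2\le C$. In particular, $E\mathcal S$ is the identity matrix. Then
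$$
\partial_tEe^{itT}=-tE\{(QY,\mathcal SQY)e^{itT}\}.
$$
By (F1) in $Y$, the quadratic form differs from $\Sigma(X)=\Tr Q\mathcal SQ$ by $O(\|Q\|)$ in $L^2$. We have $E\Sigma=1$ and $E\Sigma^2\le C$. The function $E_Ye^{itT}$ of $X$ is $C|t|\|Q\|$-Lipschitz, so by (F1) its covariance with $\Sigma$ tends to zero. Thus $\partial_tEe^{itT}=-tEe^{itT}+o(1)$ locally uniformly, and $Ee^{itT}\to e^{-t^2/2}$.

For the joint law write $\dot y^l=Q^{1/2}X^l$, and consider the characteristic function at a point $(t_{lm})$. The average
$$
E_{X^n}\exp\Big\{i\Big(X^n,Q\sum_{l<n}t_{ln}X^l\Big)\Big\}
$$
is an $O(\|Q\|)$-Lipschitz function of $X^1,\dots,X^{n-1}$. By (F1) it is asymptotically constant. Its mean tends to $\exp(-\sum_lt_{ln}^2/2)$ by the first part, since a normalized sum of the $X^l$ is isotropic and log-concave. Induction on $n$ completes the proof. \hfill$\Box$

\pf{Lemma \ref{l4}}
Fix $L=N^\ep$ with $\ep$ small. Let $I_1=\{\mu:f_\mu\ge L\}$ and $d=N-|I_1|=(1+o(1))Lr$. Put $U_\mu=f_\mu e^{-f_\mu s_\mu}1_{s_\mu\ge0}$ for $\mu\in I_1$, and $U_\mu=e^{-f_\mu s_\mu}1_{s_\mu\ge0}\le1$ otherwise. Let $\tilde F=e^{-z|y|^2/2}\prod U_\mu$ and $\tilde Z=\int\tilde F$. Then $\nu$ has density $\tilde F/\tilde Z$.

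{\it Lower bound for $\tilde Z$.} Let $G_1$ be the matrix with rows $g_\mu$, $\mu\in I_1$, and $G_1^+$ its pseudoinverse. Write $y=G_1^+(s-\tau)+y'$ with $y'\in\ker G_1$. Then $\tilde Z$ equals $\det(G_1G_1^T)^{-1/2}$ times the average, over independent exponential variables $s_\mu$ of rates $f_\mu$, of the integral of the remaining factors over $y'$.

By regularity $E_s|s-\tau|^2\le Cr/L$. For a fixed vector $w$, the ratio $|w|^2/|G_1^+w|^2$ has the law $\chi^2_{d+1}$. So w.o.p., for a set of $s$ of probability at least $1/4$,
$$
|G_1^+(s-\tau)|\le C/L,\qquad|(g_\mu,G_1^+(s-\tau))|\le CL^{-1}\log N\quad(\mu\notin I_1).
$$

The set $I_2=\{\mu\notin I_1:\omega_\mu\le1\}$ has $(1+o(1))d$ elements. By (\ref{wendel}) in dimension $d$, w.o.p.\ there is a unit vector $\mathbf e\in\ker G_1$ with $(g_\mu,\mathbf e)\ge c$ for all $\mu\in I_2$. We choose it independently of the vectors outside $I_1\cup I_2$. The operator norm bound for Gaussian matrices gives $\sum_{I_2}|(g_\mu,\mathbf e)|\le Cd$.

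Restrict $y'$ to the ball of radius $1/N$ about $L^{-1/2}\mathbf e$. Then $|y|\le1$ and $(g_\mu,y)\ge0$ on $I_2$, while $|(g_\mu,y)|\le1$ outside $I_1\cup I_2$. So all constraints hold, and $\sum_{I_2}f_\mu s_\mu\le CLd$. By Markov's inequality, $\det(G_1G_1^T)\le e^rN!$ w.o.p. Altogether,
\begin{equation}\label{lower}
\tilde Z\ge(N!)^{-1/2}e^{-CL^2r}.
\end{equation}

{\it Upper bounds.} For $|y|=\rho$ and $\mu\in I_1$ we have $EU_\mu\le(\sqrt{2\pi}\rho)^{-1}$. Also $|S^{N-1}|(2\pi)^{-N/2}=N^{O(1)}(N!)^{-1/2}$. Integration in polar coordinates gives $E\tilde Z\le N^{Cd}(N!)^{-1/2}$. Together with (\ref{lower}), this proves the formula for $Z$.

If $\rho\ge L^3$, at least $crL^3$ indices with $\omega_\mu>0$ have $EU_\mu=\Phi(\tau_\mu/\rho)\le\Phi(1)$. Therefore
$$
E\int_{|y|\ge L^3}|y|^2\tilde F\,dy\le N^{Cd}(N!)^{-1/2}e^{-crL^3}.
$$
By (\ref{lower}), w.o.p.\ $\la|y|^2\ra\le L^6+1$.

Next take two points with $|y^1-y^2|\le L^{-3}$. Let $\rho=|y^1|$, and let $\rho'\le L^{-3}$ be the distance from $y^2$ to the line through $0$ and $y^1$. For $\mu\in I_1$,
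$$
EU_\mu(y^1)U_\mu(y^2)\le\frac1{\sqrt{2\pi}\rho}\min\Big\{\frac1{\sqrt{2\pi}\rho'},\,f_\mu\Big\}.
$$
At least $crL^3$ of these indices have $f_\mu\le L^3/10$. For each of them the bound is at most $\frac12(2\pi\rho\rho')^{-1}$. The volume element is $|S^{N-1}||S^{N-2}|\rho^{N-1}\rho'^{N-2}d\rho\,d\rho'$ times that of the longitudinal coordinate of $y^2$. Hence
$$
E\iint_{|y^1-y^2|\le L^{-3}}\tilde F(y^1)\tilde F(y^2)\,dy^1dy^2\le N^{Cd}(N!)^{-1}e^{-crL^3}.
$$
By (\ref{lower}), w.o.p.\ such pairs have probability at most $1/2$, so $v\ge L^{-6}/4$. \hfill$\Box$

\pf{Lemma \ref{l5}}
We refine the second moment method for random marginals \cite{DF}. Condition on a system for which $v,1/v\le L$. Put $\Psi_0=1$ and
$$
\Lambda_i(\zeta)=e^{-\zeta^2v/2}\la\Psi_ie^{\zeta(g,\dot y)}\ra,\qquad T_{1,2}=(\dot y^1,\dot y^2),\qquad T_{l,l}=|\dot y^l|^2-v .
$$
By (F1) and (F2), all fixed $L^q$ norms of $T_{l,m}$ are $O(\ell)$, and those of $(\Psi_2^1,\Psi_2^2)$ are $O(\ell^2)$. By (F3), $\la\exp(L^C|T_{l,m}|)\ra$ is bounded for any given $C$, provided $\ep$ is small enough.

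The component of $\Lambda_i(\zeta)$ in the $n$th Wiener chaos of $g$ has squared $L^2$ norm
$$
\frac{|\zeta|^{2n}}{n!}\Big\la(\Psi_i^1,\Psi_i^2)\,e^{(\zeta^2T_{1,1}+\bar\zeta^2T_{2,2})/2}\,T_{1,2}^n\Big\ra .
$$
By hypercontractivity, the squared $L^q$ norm is at most the sum of these terms multiplied by $(q-1)^n$.

Subtract the main terms $1$, $\zeta Qg$ and $0$ from $\Lambda_0,\Lambda_1,\Lambda_2$. For $i=n=0$ and for $i=n=1$, this replaces each factor $e^{\zeta^2T_{l,l}/2}$ by $e^{\zeta^2T_{l,l}/2}-1$. The same replacement is allowed for $n=0$, $i=1,2$, because $\la\Psi_i\ra=0$. Every term then contains at least one factor of order $\ell$ if $i=0$, and at least three if $i=1,2$. Thus, for each fixed $q$ and $|\zeta|\le L^{10}$,
\begin{equation}\label{chaos}
\|\Lambda_0-1\|_{L^q}\le L^C\ell^{1/2},\qquad\|\Lambda_1-\zeta Qg\|_{L^q}+\|\Lambda_2\|_{L^q}\le L^C\ell^{3/2}.
\end{equation}

Now let $\zeta=\zeta_0+it$ with $|\zeta_0|\le L^2$ and $|t|\ge L^9$. Gaussian integration and the Schwarz inequality give
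$$
E_g\big|\la\Psi_ie^{\zeta(g,\dot y)}\ra\big|^2\le e^{CL^5}\big\la e^{-t^2|y^1-y^2|^2}\big\ra^{1/2}.
$$
By (F3), the last average is at most $e^{-t^2v}+2e^{-czv}\le e^{-L^{16}}$. It is also at most $N^C|t|^{-40}$. Indeed, $\|Q\|\le1/z$ forces $Q$ to have $40$ eigenvalues above $v/2N$, and the corresponding log-concave marginal has density at most $N^C$. Taking the geometric mean of the two bounds, we find that w.o.p.
\begin{equation}\label{high}
\int_{|t|\ge L^9}t^2\,\big|\la\Psi_ie^{\zeta(g,\dot y)}\ra\big|\,dt\le e^{-L^{15}}.
\end{equation}

Put $\psi_0=1$. Fourier inversion gives, for any $\zeta_0$,
$$
\frac{\rho(x)\psi_i(x)}{\varphi_v(x)}=\sqrt{\frac v{2\pi}}\int_\R e^{v(\zeta-x/v)^2/2}\Lambda_i(\zeta)\,dt .
$$
The main terms contribute $1$, $xQg/v$ and $0$. Cover $[-L,L]$ by intervals of length $\sqrt v$, and on each of them take $\zeta_0=x_0/v$, where $x_0\in[-L,L]$ is its center. The kernel and its first two derivatives in $x$ are then bounded by $L^C(1+t^2)e^{-vt^2/2}$.

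By (\ref{chaos}), (\ref{high}) and Markov's inequality with large $q$, w.o.p.\ the remainders and their first two derivatives are at most $L^C\ell^{1/2}$ for $i=0$, and at most $L^C\ell^{3/2}$ for $i=1,2$. Since $|Qg|\prec\ell$, division by $\rho/\varphi_v$ gives (\ref{local}). The same formula with $\zeta_0=\pm1$ gives (\ref{tail}). \hfill$\Box$

\end{document}
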